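# Lift-and-project for integer quadratic programming in fixed dimension: upper and lower bounds on size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lift-and-project procedures describe the polynomials that are non-negative on a finite grid by branching on the values of the variables. For $n$ variables with $N$ values each, the resulting description has about $N^n$ parts. We ask how far this can be reduced for quadratic polynomials when $n$ is fixed and $N$ grows.

We prove a representation theorem for the quadratics that are non-negative on the integer points of a rational polytope. It yields an exact semidefinite description. For fixed $n$, the total order of its matrices is at most the square root of the number of integer points, times a polynomial in the input length. For the grid the total order is $O(N^{n/2})$.

We also prove that every exact description for the grid, with semidefinite blocks of orders $s_i$, satisfies $\sum_i s_i^4\ge c_nN^{n-58}$. Hence no linear or second-order cone description improves on enumeration by more than a factor $O(N^{58})$. For each fixed $n\ge 59$, every semidefinite description has size exponential in $\log N$, although the optimization problem is solvable in polynomial time. The best exponent for semidefinite descriptions lies between $(n-58)/4$ and $n/2$; we do not determine it.

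## 1 Introduction

This paper relates two lines of research in integer programming. One is the construction of exact convex descriptions by lift-and-project procedures. The other is optimization in fixed dimension through the geometry of numbers.

The first line goes back to Balas, Ceria and Cornuéjols [2], Lovász and Schrijver [18], and Sherali and Adams [22]. Zuluaga, Vera and Peña [26] recast these procedures as operations on cones of non-negative polynomials of a given degree. They applied them to quadratic 0–1 programs, treated variables with three values in the same way, and showed that the resulting cones have *computable descriptions*. Each round multiplies the size of the description by the number of values of a variable. For general integer variables the final size is thus comparable to the number of feasible points.

The second line begins with Lenstra [17]. In fixed dimension, integer linear programs are solvable in polynomial time, and the integer hull has polynomially many vertices [8] and facets. Polynomial-time algorithms for arbitrary quadratic objectives were given by Del Pia and Weismantel [9] in the plane, and recently by Ari and Hildebrand [1] for polytopes of any fixed dimension. For one variable with $N$ consecutive values, the quadratic problem even has a linear description of size $O(\log N)$ [4].

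Our goal is to find out how much the geometry of numbers can shorten lift-and-project descriptions of integer quadratic programs. There are three results, all for fixed $n$.

The first is a representation theorem (Theorem 3 and Corollary 1). The integer points of a polytope are covered by polynomially many progressions, chosen independently of the objective. On each of them, every valid quadratic inequality is a limit of non-negative combinations of squares, bounds, and *split polynomials* $w(w-1)$ multiplied by affine factors. Split polynomials were studied in this setting by Burer and Letchford [6]; see also [24]. By themselves they do not give all valid inequalities.

The second result is an exact semidefinite description of square-root size (Theorem 7). For the grid $\{0,\dots,N-1\}^n$ its size is $O(N^{n/2})$.

The third is the lower bound $\sum_i s_i^4\ge c_nN^{n-58}$ for the block orders of any exact description for the grid (Theorem 12). The constructions of [26], started from blocks of bounded order, produce only blocks of bounded order. Among such descriptions enumeration is therefore optimal, up to an additive constant in the exponent. For large $n$, large blocks provably do better, but they cannot reach a size polynomial in the input length.

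Lower bounds for 0–1 programs are known for linear descriptions [10] and for semidefinite ones [15], and the latter have recently been raised to exponential or nearly exponential size [13, 20, 27]. All of these let the dimension grow. In fixed dimension, counting gives polygons with $v$ vertices that need linear size about $v^{1/2}$ [11] and semidefinite size about $v^{1/4}$ [5]. Kwan, Sauermann and Zhao [14] showed that the linear size for random polytopes of fixed dimension is of order $v^{1/2}$, and obtained $v^{1-o(1)}$ in growing dimension. Corollary 2 gives explicit polytopes of fixed dimension $n(n+3)/2$ that need linear size $\Omega(v^{1-58/n})$ and have semidefinite size $O(v^{1/2})$.

Several of our tools are borrowed. The covering argument follows [8] and is related to the parallelepiped covers of [1]. The square-root saving uses a change of phase akin to the factorization of the inner product matrix in [16]. Averaging over level sets of an inner product is modelled on Razborov [21], and revealing one coordinate at a time is reminiscent of [3]. One difficulty is particular to fixed dimension: a small description can record all residues modulo many small integers, so the averages are not smooth. We overcome it with a substitute for the derivative, built from the major arcs of the circle method.

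Section 2 fixes the terminology. Section 3 proves the representation theorem, and Section 4 turns it into a semidefinite description. Section 5 proves an inequality for positive semidefinite factors with prescribed zeros. Section 6 applies it to arbitrary computable descriptions.

## 2 Preliminaries

### 2.1 Problems and notation

As in [26], let $\mathcal H_{n,2}$ be the space of polynomials of degree at most two in $n$ variables. Let $\mathcal P_{n,2}(S)$ be the cone of those that are non-negative on $S$. For $f\in\mathcal H_{n,2}$ and finite non-empty $S$,

$$\min\{f(x):x\in S\}=\max\{\lambda: f-\lambda\in\mathcal P_{n,2}(S)\}.$$

We write $K\approx\mathcal P_{n,2}(S)$ if $K\subseteq\mathcal P_{n,2}(S)$ and $K$ contains every quadratic that is strictly positive on $S$. We write $p\equiv q \bmod I(G)$ if $p$ and $q$ agree on $G$.

A *split polynomial* is $w(w-1)$, where $w$ is an affine function with integer coefficients. It is non-negative at all integer points. We put $[N]=\{0,\dots,N-1\}$ with $N\ge2$, and $e(t)=e^{2\pi it}$.

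**Blanket Assumption:** The dimension $n$ is fixed. Constants implied by $O(\cdot)$ and $\Omega(\cdot)$ may depend on $n$.

### 2.2 Computable descriptions

A *computable description* of $K\subseteq\mathcal H_{n,2}$ is a representation

$$K=\{p:\mathcal Ap=\mathcal BZ\ \text{ for some } Z\in\mathbb S^{s_1}_+\times\dots\times\mathbb S^{s_h}_+\},\tag{1}$$

where $\mathcal A,\mathcal B$ are linear maps with arbitrary real coefficients. The $s_i$ are its *block orders*, and $s_1+\dots+s_h$ is its *size*. Linear descriptions have all $s_i=1$. A second-order cone of dimension $k$ can be expressed by at most $k$ blocks of order two.

**Example 1** The inequalities $p(x)\ge0$, $x\in S$, form a linear description of $\mathcal P_{n,2}(S)$ of size $|S|$.

**Example 2** Let $U$ be a space of real functions on a finite set $G$, with basis $\phi$. The cone of sums of squares of elements of $U$ is

$$\Sigma(U)=\{\phi^{\mathrm T}Z\phi:Z\succeq0\}.$$

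It needs one block of order $\dim U$. It is closed because $\sum_{x\in G}\phi(x)\phi(x)^{\mathrm T}\succ0$. A finite sum of closed convex cones of non-negative functions on $G$ is closed as well.

## 3 A representation theorem for integer points

We use Minkowski's reduction theory in the following form [7, Ch. 12].

**Theorem 1 (Minkowski)** *For each $d$ there are a rational polyhedral cone $\mathcal M_d\subseteq\mathbb S^d_+$ and a constant $\kappa_d$ with the following properties. Every positive definite form on a lattice of rank $d$ has a Gram matrix in $\mathcal M_d$ with respect to some lattice basis. Every $\Gamma\in\mathcal M_d$ satisfies $2|\Gamma_{ij}|\le\Gamma_{ii}$ for $i\ne j$, and $\prod_i\Gamma_{ii}\le\kappa_d\det\Gamma$.*

We call such a basis *reduced*. Let $\operatorname{Diag}\Gamma$ be the diagonal part of $\Gamma$.

**Lemma 2** *There are a rational $\gamma>0$ and finite sets $F_d\subseteq\mathbb Z^d$, $d\le n$, such that for every $\Gamma\in\mathcal M_d$,*

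$$\Gamma-\gamma\operatorname{Diag}\Gamma\in\operatorname{cone}\{gg^{\mathrm T}:g\in F_d\}.$$

**Proof.** Scale the rows and columns with non-zero diagonal entry so that this entry is one. For $\Gamma\succ0$ the result has trace $d$ and determinant at least $1/\kappa_d$. Its least eigenvalue is thus bounded below by some rational $\gamma>0$. By continuity, $\Gamma\succeq\gamma\operatorname{Diag}\Gamma$ on the closure of the positive definite part of $\mathcal M_d$, which is all of $\mathcal M_d$.

The image of $\mathcal M_d$ under $\Gamma\mapsto\Gamma-\gamma\operatorname{Diag}\Gamma$ is therefore generated by finitely many rational positive semidefinite matrices. By Gaussian elimination, each is a non-negative combination of matrices $gg^{\mathrm T}$ with $g$ integral. □

### 3.1 Boxes

Let $l_1,\dots,l_d$ be positive integers and put $|z|=\max_j|z_j|/l_j$. Let

$$\mathcal T=\{\pm1,\ \pm z_1/l_1,\dots,\pm z_d/l_d\}.$$

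Let $Q$ be the closed convex cone in $\mathcal H_{d,2}$ generated by the squares of affine functions, the polynomials $l_j^2-z_j^2$, and the polynomials

$$w^2-\beta w=\tfrac{1+\beta}2\,w(w-1)+\tfrac{1-\beta}2\,w(w+1).\tag{2}$$

Here $\beta\in\mathcal T$, and $w$ is affine with integer coefficients. All generators are non-negative on $\{z\in\mathbb Z^d:|z|\le1\}$. The next theorem is a converse, with a finer lattice and a larger box.

**Theorem 3** *There are positive integers $M$ and $T$, depending only on $n$, such that for all $d\le n$ and all $l_1,\dots,l_d$,*

$$\mathcal P_{d,2}\big(\{z\in\tfrac1M\mathbb Z^d:|z|\le T\}\big)\subseteq Q.$$

**Proof.** Take $M\ge2/\gamma$. Let $E$ be a linear functional that is non-negative on $Q$. By separation, it suffices to show that $E$ is non-negative on the cone on the left. We add to $E$ a small multiple of the average over $\{z\in\mathbb Z^d:|z|\le1\}$ and rescale. So we may assume that $E(1)=1$ and that the covariance matrix defined by $E$ is positive definite.

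We construct a random point of $\frac1M\mathbb Z^d$, bounded in $|\cdot|$, with the same first and second moments as $E$. Let $\bar z=E(z)$. From $E(z_j^2)\le l_j^2$ we get $|\bar z|\le1$ and $\operatorname{Var}(z_j)\le l_j^2$.

Let $w$ be an integer linear form with variance $v$, and let $\delta$ be the distance from $E(w)$ to $\mathbb Z$. We claim that

$$\delta\le2v,\qquad|\operatorname{Cov}(z,w)|\le4v.\tag{3}$$

Shift $w$ by an integer so that $|E(w)|=\delta\le\frac12$. The generators (2) with $\beta=\pm1$ give

$$\delta\le E(w^2)=v+\delta^2\le v+\delta/2.$$

Hence $\delta\le2v$ and $E(w^2)\le2v$. The remaining generators (2) give $|E(z_jw)|\le2vl_j$. Since $|\bar z_jE(w)|\le2vl_j$, the claim follows.

Choose a basis $w_1,\dots,w_d$ of the integer linear forms that is reduced for the variance. Let $\Gamma$ be its covariance matrix. Write $z=W\,(w_1,\dots,w_d)^{\mathrm T}$ with $W$ unimodular. The $i$-th column of $W\Gamma$ is $\operatorname{Cov}(z,w_i)$. So by (3), the columns of $WH$ have norm at most $4$, where $H=\Gamma(\operatorname{Diag}\Gamma)^{-1}$. By Theorem 1, the entries of $H$ are at most one in absolute value and $\det H\ge1/\kappa_d$. Thus $H^{-1}$ is bounded, and *every column of $W$ has norm $O(1)$*.

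Round each $E(w_i)$, independently and without bias, to an adjacent multiple of $1/M$. Call the resulting vector $\xi$. By (3), its $i$-th coordinate has variance at most $2\Gamma_{ii}/M\le\gamma\Gamma_{ii}$. We may assume that $F_d$ contains the unit vectors. Lemma 2 then gives

$$\Gamma-\operatorname{Cov}(\xi)=\sum_{g\in F_d}c_g\,gg^{\mathrm T},\qquad c_g\ge0.$$

Let $\zeta_g$ be symmetric random variables with values in $\{0,\pm\lceil\sqrt{c_g}\rceil\}$ and variance $c_g$, independent of each other and of $\xi$. The point

$$W\Big(\xi+\sum_g\zeta_g\,g\Big)\in\tfrac1M\mathbb Z^d$$

has the required moments.

Finally, $|W\xi-\bar z|=O(1)$. Also $c_g(Wg)_j^2\le\operatorname{Var}(z_j)\le l_j^2$, so $|\zeta_gWg|\le1+|Wg|=O(1)$. Hence the norm of the point is at most some $T$ that depends only on $n$. □

### 3.2 Polytopes

A *progression* is a set

$$G=\Big\{x^0+M\sum_{j=1}^dz_jv_j:\ z\in\mathbb Z^d,\ |z|\le1\Big\},$$

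where $x^0\in\mathbb Z^n$, the $v_j\in\mathbb Z^n$ are linearly independent, and $|\cdot|$ is defined by positive integers $l_j$ as above. We allow $d=0$. Its *envelope* $G^+\subseteq\mathbb Z^n$ is obtained by letting $z$ range over the points of $\frac1M\mathbb Z^d$ with $|z|\le T$.

Let $Q(G)$ be the cone of all $p\in\mathcal H_{n,2}$ for which $p(x^0+M\sum z_jv_j)$ belongs to $Q$. Theorem 3 says that

$$\mathcal P_{n,2}(G^+)\subseteq Q(G)\subseteq\mathcal P_{n,2}(G).\tag{4}$$

For the rest of this section and the next, $D=\{x:a_i^{\mathrm T}x\ge b_i,\ i=1,\dots,r\}$ is a polytope with integer data, and $S=D\cap\mathbb Z^n$ is non-empty. Let $\Delta\ge2$ bound the slacks $\sigma_i(x)=a_i^{\mathrm T}x-b_i$ on $S$. We can choose $\log\Delta$ polynomial in the input length.

**Lemma 4** *The set $S$ is the union of a family $\mathcal G$ of $O((r\log\Delta)^n)$ progressions whose envelopes lie in $S$. For $S=[N]^n$, the family can be chosen so that $\sum_{G\in\mathcal G}\sqrt{|G|}=O(N^{n/2})$.*

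**Proof.** Let $\lambda=\sqrt{n/\gamma}$ and $\epsilon=1/(Tn\lambda)$. Consider the hyperplanes $\sigma_i=0$ and $\sigma_i=(1+\epsilon)^t$, for all integers $t\ge0$ with $(1+\epsilon)^t\le\Delta$. Their arrangement has $O((r\log\Delta)^n)$ cells of all dimensions. Partition $S$ by cell and by residue modulo $M$.

Fix a class and a point $x^0$ in it. Put

$$C=\{y:|a_i^{\mathrm T}y|\le\sigma_i(x^0)\text{ for all }i\}.$$

Then $x^0+C\subseteq D$. Slacks within a class differ by a factor of at most $1+\epsilon$. So the class lies in $x^0+M(\mathbb Z^n\cap C')$, where $C'=(\epsilon/M)C$.

We now use the argument of the discrete John theorem (cf. [23, Ch. 3]). Let $\Lambda$ be the lattice generated by $\mathbb Z^n\cap C'$. By John's theorem, its span carries a Euclidean norm $\|\cdot\|$ for which the section of $C'$ lies between the balls of radii $1$ and $\sqrt n$. Let $v_1,\dots,v_d$ be a reduced basis of $\Lambda$. By Lemma 2,

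$$\Big\|\sum z_jv_j\Big\|^2\ge\gamma\sum z_j^2\|v_j\|^2.$$

Hence the points of $\mathbb Z^n\cap C'$ satisfy $|z_j|\le l_j:=\lfloor\lambda/\|v_j\|\rfloor$. Since they generate $\Lambda$, each $l_j\ge1$. The resulting progression $G$ contains the class, and

$$G^+\subseteq x^0+MTn\lambda\,C'=x^0+C\subseteq D.$$

For the grid take $D=[0,N-1]^n$, and put $\rho_j=\min\{x_j^0,N-1-x_j^0\}+1$. Then $|G|\le|\mathbb Z^n\cap C|\le\prod_j2\rho_j$. The cells are products of one-dimensional cells. So for given $t_1,\dots,t_n$, only $O(1)$ classes have $2^{t_j}\le\rho_j<2^{t_j+1}$ for all $j$. Summing the geometric series over $2^{t_j}\le N$ gives the bound. □

Together with (4), this gives the representation theorem.

**Corollary 1** $\ \mathcal P_{n,2}(S)=\bigcap_{G\in\mathcal G}Q(G)$.

## 4 A description of square-root size

The cone $Q(G)$ has infinitely many generators. We show that, modulo $I(G)$, all split polynomials are sums of squares from one small space.

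**Lemma 5** *For every integer $w$,*

$$w(w-1)=\frac1\pi\int_0^\pi\frac{\big((w-1)\sin w\theta-w\sin(w-1)\theta\big)^2}{1-\cos\theta}\,d\theta.$$

**Proof.** Both sides are unchanged by $w\mapsto1-w$, so assume $w\ge1$. Fejér's integral $\int_0^\pi\frac{1-\cos k\theta}{1-\cos\theta}d\theta=\pi|k|$ gives

$$\int_0^\pi\frac{\sin a\theta\,\sin b\theta}{1-\cos\theta}\,d\theta=\pi\min\{a,b\}$$

for integers $a,b\ge0$. The right side of the lemma is therefore

$$(w-1)^2w-2w(w-1)^2+w^2(w-1)=w(w-1).\qquad\square$$

Identify a progression $G$ with the set of its coordinate vectors $z$. Put $m_j=\lceil\sqrt{l_j}\rceil$ and write $z_j=z_j'+m_jz_j''$ with integers $0\le z_j'<m_j$. Each of the vectors $z'$ and $z''$ takes $O(\sqrt{|G|})$ values on $G$.

Let $U_G$ be spanned by the functions $\ell(z)a(z')$ and $\ell(z)b(z'')$, where $\ell$ is affine and $a,b$ are arbitrary real functions. Then $\dim U_G=O(\sqrt{|G|})$.

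**Lemma 6** *Every split polynomial in $z$, restricted to $G$, belongs to $\Sigma(U_G)$.*

**Proof.** Write $w=w'+w''$, where $w'$ depends only on $z'$ and $w''$ only on $z''$. For fixed $\theta$, the function $\ell=(w-1)-we^{-i\theta}$ is complex affine in $z$. The expression squared in Lemma 5 is $f=\operatorname{Im}(e^{iw\theta}\ell)$. Multiplying $2if$ by $e^{i(w'-w'')\theta}$ gives

$$4f^2=\big|e^{2iw'\theta}\ell-e^{-2iw''\theta}\bar\ell\,\big|^2.$$

The real and imaginary parts of the function on the right lie in $U_G$. Hence $f^2\in\Sigma(U_G)$. This cone is closed and convex, so it contains the integral in Lemma 5. □

**Theorem 7** *The cone $\mathcal P_{n,2}(S)$ has a computable description of size $O\big((r\log\Delta)^n\sqrt{|S|}\big)$. The cone $\mathcal P_{n,2}([N]^n)$ has one of size $O(N^{n/2})$.*

**Proof.** Let $K$ consist of all $p\in\mathcal H_{n,2}$ such that, for every $G\in\mathcal G$,

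$$p\equiv\sum_{\beta\in\mathcal T}(1+\beta)\varphi_\beta+\sum_j\mu_j(l_j^2-z_j^2)\mod I(G)\tag{5}$$

for some $\varphi_\beta\in\Sigma(U_G)$ and $\mu_j\ge0$. The right side is non-negative on $G$, so $K\subseteq\mathcal P_{n,2}(S)$.

By Example 2, the right sides of (5) form a closed cone. By (2) and Lemma 6, this cone contains the restriction to $G$ of every generator of $Q$. Corollary 1 now gives $K=\mathcal P_{n,2}(S)$.

The size of the description is $O(\sum_G\sqrt{|G|})$. Both bounds follow from Lemma 4 and $|G|\le|S|$. □

**Remark 1** The saving is in the order of the matrices. The number of their entries is still at least of order $|S|$. The constants depend on $n$, and the theorem gives nothing new for 0–1 programs.

## 5 Positive semidefinite factors with prescribed zeros

The lower bound rests on the following fact. Suppose $A(t)$ and $B(t)$ are differentiable symmetric matrices with $A(t)B(t)=0$. Differentiate, multiply on the left by the projection onto the range of $B(t)$, and take traces. This gives $\operatorname{tr}A'(t)B(t)=0$.

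The split polynomial $(t-\tau)(t-\tau-1)$ has a simple zero at $t=\tau$. It therefore cannot equal $\operatorname{tr}A(t)B(\tau)$ for such factors. We need a version of this argument for sequences indexed by the integers.

Fix $k\le n$ with $k\ge1$, and put

$$L=6N^4,\qquad R=kNL.$$

### 5.1 A derivation on the major arcs

For a sequence $f$ of complex matrices indexed by $\mathbb Z$, let

$$\|f\|^2=\sum_t\|f(t)\|_F^2,\qquad\hat f(\theta)=\sum_tf(t)e(-\theta t).$$

Let $\mathfrak M\subseteq\mathbb R/\mathbb Z$ be the set of points at distance less than $1/L$ from a fraction with denominator less than $N$. Write $f=f^\circ+f^\sharp$, where $f^\circ$ has Fourier transform $\hat f\,1_{\mathfrak M}$.

For a summable $\psi:\mathbb Z\to\mathbb R$, define

$$(\partial f)(t)=\sum_u\psi(u)f(t+u),\qquad\mathcal E(f,g)=(\partial f)g+f(\partial g)-\partial(fg).$$

Products are taken pointwise. The bilinear map $\mathcal E$ measures the failure of the product rule, and it commutes with shifts.

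**Lemma 8** *There is a $\psi$ with $\sum_u|\psi(u)|=O(1)$ and the following properties.*

*(i) $\sum_{u\in J}\psi(u)\,u(u-1)=-1+O(1/N)$ for every interval $J\supseteq[-R,R]$.*

*(ii) $\mathcal E(f,g)=\mathcal E(f^\sharp,g)+\mathcal E(f^\circ,g^\sharp)$ whenever $\|f\|,\|g\|<\infty$.*

**Proof.** Fix a smooth odd function $\chi$ with $\chi(t)=t$ for $|t|\le2$ and $\chi(t)=0$ for $|t|\ge3$. Put

$$\eta(\theta)=\frac1L\sum_\alpha\chi\big(L(\theta-\alpha)\big),$$

where $\alpha$ ranges over the rationals with denominator at most $N^2$. These are at least $6/L$ apart, so at most one term is non-zero at each $\theta$. The function $\eta$ is smooth, odd and 1-periodic. For each fixed $m$, its $m$-th derivative is $O(L^{m-1})$.

Define $\psi$ by $\sum_u\psi(u)e(\theta u)=2\pi i\,\eta(\theta)$. Then $\psi$ is real and odd. Integration by parts gives, for each fixed $m$,

$$|\psi(u)|=O\big(L^{-1}\min\{1,(L/|u|)^m\}\big).$$

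Taking $m=2$ shows that $\sum|\psi(u)|=O(1)$. Differentiating at $\theta=0$ gives $\sum u\psi(u)=1$, and $\sum u^2\psi(u)=0$ because $\psi$ is odd. Taking $m=12$ gives

$$\sum_{|u|>R}u^2|\psi(u)|=O(L^2N^{-9})=O(1/N).$$

This proves (i).

Two fractions with denominators less than $N$ add up to one with denominator at most $N^2$. Hence $\eta(\theta+\theta')=\eta(\theta)+\eta(\theta')$ for $\theta,\theta'\in\mathfrak M$. The Fourier transform of $\mathcal E(f,g)$ at $\omega$ is

$$2\pi i\int_0^1\big(\eta(\theta)+\eta(\omega-\theta)-\eta(\omega)\big)\,\hat f(\theta)\,\hat g(\omega-\theta)\,d\theta.$$

Thus $\mathcal E(f^\circ,g^\circ)=0$, and (ii) follows by bilinearity. □

Write $\langle P,f\rangle=\sum_t\operatorname{tr}P(t)f(t)$. If all $P(t)$ have operator norm at most one, then the Cauchy–Schwarz inequality and $\sum|\psi|=O(1)$ give

$$|\langle P,\mathcal E(f,g)\rangle|=O(\|f\|\,\|g\|).\tag{6}$$

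The constant does not depend on the order of the matrices.

Call a sequence $P$ of orthogonal projections a *separator* for $(f,g)$ if $Pf=0$ and $gP=g$. If $fg=0$, then every separator satisfies

$$\langle P,\mathcal E(f,g)\rangle=\sum_t\operatorname{tr}\,(\partial f)(t)\,g(t).\tag{11a}$$

In particular, the left side does not depend on the separator.

### 5.2 Averaging over level sets

Let

$$X=\{-3R,\dots,3R\}\times[N]^k,\qquad Y=\{-R,\dots,R\}\times[L]^k.$$

For $x=(x_0,\dots,x_k)\in X$ and $y=(y_0,\dots,y_k)\in Y$, put

$$u(x,y)=x_0-y_0+\sum_{i=1}^kx_iy_i.$$

On each set we use the measure $\mu$ that is counting measure in coordinate $0$ and uniform probability in the other coordinates. The symbol $\mathbb E$ denotes an average over $x_1,\dots,x_k,y_1,\dots,y_k$, or over those shown in a subscript.

Let $A:X\to\mathbb S^s_+$ and $B:Y\to\mathbb S^s_+$, extended by zero to all integers $x_0,y_0$. Let $\|A\|_1$ and $\|A\|_2$ be the $L^1(\mu)$ and $L^2(\mu)$ norms of $\|A(x)\|_F$, and likewise for $B$. For $j=0,\dots,k$ define the sequences

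$$A_j(t)=\mathbb E_{x_1,\dots,x_j}A\Big(t-\sum_{1\le i\le j}x_iy_i,\ x_1,\dots,x_k\Big),$$

$$B_j(t)=\mathbb E_{y_{j+1},\dots,y_k}B\Big(t+\sum_{i>j}x_iy_i,\ y_1,\dots,y_k\Big).$$

Both depend only on $y_1,\dots,y_j,x_{j+1},\dots,x_k$. The product $A_j(t)B_j(\tau)$ is an average of products $A(x)B(y)$ with $u(x,y)=t-\tau$.

We use the large sieve in the form due to Montgomery and Vaughan [19].

**Theorem 9 (large sieve)** *If the real numbers $\alpha_1,\dots,\alpha_N$ are at least $\delta$ apart modulo one, then for all complex $b_y$,*

$$\sum_{j=1}^N\Big|\sum_{y\in[L]}b_y\,e(\alpha_jy)\Big|^2\le(L+\delta^{-1})\sum_{y\in[L]}|b_y|^2.$$

**Lemma 10** *For $j=0,\dots,k$,*

$$\mathbb E\|A_j^\sharp\|^2\le(2/N)^j\|A\|_2^2,\qquad\mathbb E\|B_j^\sharp\|^2\le(2/N)^{k-j}\|B\|_2^2.$$

**Proof.** Let $\theta\notin\mathfrak M$. The numbers $\theta x$, $x\in[N]$, are at least $1/L$ apart modulo one. By Theorem 9, the kernel $e(\pm\theta xy)$ defines operators of squared norm at most $2/N$ between $L^2([N])$ and $L^2([L])$, in both directions. Here both spaces carry uniform probability.

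Let $\hat A$ be the Fourier transform of $A$ in $x_0$. Then

$$\hat A_j(\theta)=\mathbb E_{x_1,\dots,x_j}\hat A(\theta,x_1,\dots,x_k)\prod_{i\le j}e(-\theta x_iy_i).$$

Applying the operator bound in $j$ coordinates, to each matrix entry, gives

$$\mathbb E\|\hat A_j(\theta)\|_F^2\le(2/N)^j\,\mathbb E\|\hat A(\theta,\cdot)\|_F^2.$$

Integrate over $\theta\notin\mathfrak M$ and use Parseval's identity. The proof for $B_j$ is the same. □

### 5.3 Revealing one coordinate at a time

Define

$$\Phi(A,B)=\iint\psi(u(x,y))\operatorname{tr}A(x)B(y)\,d\mu(x)\,d\mu(y).$$

**Theorem 11** *Assume $A(x)B(y)=0$ whenever $u(x,y)=0$. Then*

$$\Phi(A,B)^2=O\big(N^{-(k-1)/2}\,\|A\|_1\|B\|_1\|A\|_2\|B\|_2\big),$$

*with a constant independent of $s$.*

**Proof.** Put

$$a=\|A\|_1\|B\|_1,\qquad b=N^{-(k-1)/2}\|A\|_2\|B\|_2.$$

Since $\psi$ is bounded, $|\Phi|=O(a)$. It therefore suffices to prove $|\Phi|=O(b+\sqrt{ab})$.

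By assumption, $A_jB_j=0$. Let $P_j(t)$ be the orthogonal projection onto the range of $B_j(t)$. Then $P_j$ is a separator for $(A_j,B_j)$. Changing variables in $\Phi$ and using (11a), we get for every $j$

$$\Phi=\mathbb E\sum_t\operatorname{tr}(\partial A_j)(t)B_j(t)=\mathbb E\langle P_j,\mathcal E(A_j,B_j)\rangle.$$

Put $e_j=\mathbb E\langle P_j,\mathcal E(A_j^\sharp,B_j)\rangle$. By Lemma 8(ii),

$$\Phi-e_0=\mathbb E\langle P_0,\mathcal E(A_0^\circ,B_0^\sharp)\rangle.$$

By (6) and Lemma 10, both $\Phi-e_0$ and $e_k$ are $O(b)$. It remains to show that $e_{j-1}-e_j=O(\sqrt{ab})$ for $j=1,\dots,k$.

Fix $j$, put $v=x_jy_j$, and define

$$f(t)=A_{j-1}(t),\qquad g(t)=B_j(t+v),\qquad P'(t)=P_j(t+v).$$

Then $fg=0$, and

$$B_{j-1}(t)=\mathbb E_{y_j}g(t),\qquad A_j(t)=\mathbb E_{x_j}f(t-v).\tag{11b}$$

The range of a positive semidefinite matrix is contained in the range of any average in which it has positive weight. So (11b) shows that both $P_{j-1}$ and $P'$ are separators for $(f,g)$.

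The sequences $P_{j-1}$ and $f$ do not depend on $y_j$, while $P_j$ and $B_j$ do not depend on $x_j$. Using (11b) again, together with shift invariance, we obtain

$$e_{j-1}-e_j=\mathbb E\langle P_{j-1}-P',\ \mathcal E(f^\sharp,g)\rangle.$$

By (11a), $\langle P_{j-1}-P',\mathcal E(f,g)\rangle=0$. By Lemma 8(ii), the quantity inside the expectation therefore also equals $-\langle P_{j-1}-P',\mathcal E(f^\circ,g^\sharp)\rangle$. Apply (6) to both expressions and take the geometric mean. This bounds the quantity by

$$O\big((\|f^\sharp\|\,\|g^\sharp\|\,\|f\|\,\|g\|)^{1/2}\big).$$

Hölder's inequality then gives

$$|e_{j-1}-e_j|=O\Big(\big(\mathbb E\|f^\sharp\|^2\ \mathbb E\|g^\sharp\|^2\big)^{1/4}\,\big(\mathbb E\|f\|\,\|g\|\big)^{1/2}\Big).$$

By Lemma 10 the first factor is $O(\sqrt b)$, because $(j-1)+(k-j)=k-1$. For the second factor, observe that

$$\|f\|\le\mathbb E_{x_1,\dots,x_{j-1}}\sum_{x_0}\|A(x)\|_F.$$

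The right side depends only on the $x_i$ and has mean $\|A\|_1$. Likewise, $\|g\|$ is at most a function of the $y_i$ with mean $\|B\|_1$. By independence, $\mathbb E\|f\|\|g\|\le a$. □

## 6 Computable descriptions revisited

We now apply Theorem 11 to each block of an arbitrary description. Two known facts are needed, and we include their short proofs. The first is the factorization theorem of Yannakakis [25], as extended in [10, 12]. The second is a rescaling in the spirit of [5].

**Observation 1** *Let $K\subseteq\mathcal P_{n,2}(S)$ be as in (1). There are maps $A^i:S\to\mathbb S_+^{s_i}$ and $B^i:K\to\mathbb S_+^{s_i}$ with*

$$p(x)=\sum_i\operatorname{tr}A^i(x)B^i(p)\qquad(x\in S,\ p\in K).$$

Indeed, replace the cone in (1) by its smallest face containing all feasible $Z$. This face is a product of semidefinite cones of no larger orders, and the system becomes strictly feasible. The functional $(p,Z)\mapsto p(x)$ is non-negative on feasible pairs. By conic duality, it equals $\sum_i\operatorname{tr}A^i(x)Z_i$ on these pairs, for some $A^i(x)\succeq0$. Let $B(p)$ be any $Z$ that is feasible for $p$.

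**Observation 2** *Let $A(x),B(y)\in\mathbb S^s_+$ be finite families with $\operatorname{tr}A(x)B(y)\le m$. They can be replaced by families with the same values $\operatorname{tr}A(x)B(y)$ that satisfy $\operatorname{tr}A(x)\le s$ and $\operatorname{tr}B(y)\le m$.*

Indeed, compress all matrices to the range of $\sum_xA(x)$. Let $\bar A$ maximize the determinant over the convex hull of the $A(x)$. Optimality gives $\operatorname{tr}\bar A^{-1}A(x)\le s$. Now use $\bar A^{-1/2}A(x)\bar A^{-1/2}$ and $\bar A^{1/2}B(y)\bar A^{1/2}$.

**Theorem 12** *For every $n$ there is a $c_n>0$ with the following property. Let $K\subseteq\mathcal P_{n,2}([N]^n)$ have a computable description with block orders $s_1,\dots,s_h$. Assume that the closure of $K$ contains every split polynomial; this holds whenever $K\approx\mathcal P_{n,2}([N]^n)$. Then*

$$\sum_{i=1}^hs_i^4\ \ge\ c_n\,N^{n-58}.$$

**Proof.** By adjusting $c_n$, we may assume that $n\ge7$ and that $N$ is large. Take $k=n-6$ in Section 5.

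Since $N^6>6R$, we can encode $x_0+3R$ by six digits in base $N$. This embeds $X$ in $[N]^n$. For each $y\in Y$, the function $u(u-1)$ then becomes a split polynomial. Apply Observation 1 to elements of $K$ converging to these finitely many polynomials. By Observation 2 the factors can be kept bounded, so a subsequence converges. We obtain

$$u(u-1)=\sum_{i=1}^h\operatorname{tr}A^i(x)B^i(y)\qquad\text{on }X\times Y.\tag{12}$$

All terms on the right are non-negative. Hence each pair $(A^i,B^i)$ satisfies the assumption of Theorem 11. Since $|u|\le5R$, each term is at most $m=30R^2$.

When all coordinates but $x_0$ are fixed, $u$ ranges over an interval containing $[-R,R]$. Lemma 8(i) thus gives

$$\sum_i\Phi(A^i,B^i)=(2R+1)\big(-1+O(1/N)\big)\le-R.\tag{13}$$

Consider one block $(A,B)$, of order $s$, and put $w=\iint\operatorname{tr}A(x)B(y)\,d\mu\,d\mu$. We claim that

$$|\Phi(A,B)|=O\big((\log N)^2\,N^{-(k-1)/4}\,m^{1/4}\,s\,w^{3/4}\big).\tag{14}$$

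We may assume $w>0$. After a compression and a congruence, we may also assume $\int A\,d\mu=I$. Then $\int\operatorname{tr}A\,d\mu\le s$ and $\int\operatorname{tr}B\,d\mu=w$.

Every point of $X$ has measure $N^{-k}$, so $\operatorname{tr}A\le sN^k$. Partition $X$ into the set where $\operatorname{tr}A\le s/\mu(X)$ and $O(\log N)$ sets on which $\operatorname{tr}A$ varies by a factor of at most two. Each part $X'$ satisfies

$$\mu(X')\max_{X'}\operatorname{tr}A\le2s.$$

In the same way, partition $Y$ into $O(\log N)$ parts $Y'$ with $\mu(Y')\max_{Y'}\operatorname{tr}B\le2w$.

Fix $X'$ and $Y'$, and put

$$\nu=\mu(X')\mu(Y'),\qquad m'=\max_{X'}\operatorname{tr}A\cdot\max_{Y'}\operatorname{tr}B.$$

Then $m'\nu\le4sw$. Set $A$ and $B$ to zero outside $X'$ and $Y'$. Theorem 11 bounds the contribution of $X'\times Y'$ to $\Phi$ by $O(N^{-(k-1)/4}m'\nu^{3/4})$. Applying Observation 2 first gives the same bound with $sm$ in place of $m'$. Moreover,

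$$\min\{m',sm\}\,\nu^{3/4}\le(m'\nu)^{3/4}(sm)^{1/4}=O(m^{1/4}s\,w^{3/4}).$$

Summing over the $O((\log N)^2)$ pairs of parts proves (14).

Let $w_i$ be the value of $w$ for block $i$. By (12), $\sum_iw_i\le m\,\mu(X)\mu(Y)=O(R^4)$. Now (13), (14) and Hölder's inequality give

$$R=O\Big((\log N)^2\,N^{-(k-1)/4}\,R^{7/2}\,\Big(\sum_is_i^4\Big)^{1/4}\Big).$$

Since $R=6kN^5$ and $k=n-6$, we conclude that

$$\sum_is_i^4=\Omega\big(N^{n-57}/(\log N)^8\big)=\Omega(N^{n-58}).\qquad\square$$

The results can also be stated on the primal side. Let

$$\Pi_{n,N}=\operatorname{conv}\{(x,xx^{\mathrm T}):x\in[N]^n\}.$$

This polytope has $v=N^n$ vertices and, for $N\ge3$, dimension $n(n+3)/2$. Its valid inequalities form the cone $\mathcal P_{n,2}([N]^n)$. By the factorization theorem [12], an extended formulation of $\Pi_{n,N}$ and a computable description of this cone yield one another, with the same blocks and at most one further block of order one. Example 1 and Theorems 7 and 12 therefore give the following.

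**Corollary 2** *Fix $n\ge59$.*

*(i) The least size of a linear or second-order cone extended formulation of $\Pi_{n,N}$ is $\Omega(N^{n-58})$ and $O(N^n)$. The same holds for semidefinite formulations with blocks of bounded order, with constants that depend on the bound.*

*(ii) The least size of a semidefinite extended formulation is $\Omega(N^{(n-58)/4})$ and $O(N^{n/2})$.*

The grid is specified by $O(\log N)$ bits, and linear optimization over $\Pi_{n,N}$ takes polynomial time [1]. So for $n\ge59$ these polytopes of fixed dimension admit efficient optimization, but no semidefinite formulation of size polynomial in the input length. For $n\ge117$, their semidefinite formulations are smaller than all linear and second-order cone formulations by a power of $N$.

**Remark 2** The two exponents in Corollary 2(ii) differ by a factor of about two, and we have not closed this gap. The constant 58 has not been optimized. Theorem 12 says nothing for $2\le n\le58$.
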